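\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}
\title{Optimal Estimation of the Hurst Parameters and the Axes of a Fractional Brownian Sheet with Unknown Orientation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fractional Brownian sheet with unknown Hurst parameters and unknown axes is observed at $N$ points of a grid. We prove that, in every dimension and for almost every orientation, maximum likelihood estimates all Hurst parameters with error $N^{-1/2}$ and the roughest axis with error $N^{-3/2}$, up to logarithmic factors. We find the rate for each of the other axes, which has a phase transition at $H_j=1/4$, and all the rates in the presence of additive noise. Matching lower bounds show that no exponent can be improved. The rate $N^{-3/2}$ is due to aliasing. It depends on Diophantine properties of the orientation, and it can fail when the sheet is nearly aligned with the grid.
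\end{abstract}

\section{Introduction}

Textures and medical images often have different scaling exponents in different directions. A basic model for such data is the fractional Brownian sheet (fBs) \cite{Kamont}, which has one Hurst parameter for each of its $d$ axes. Wu and Ding \cite{WuDing} estimated these parameters by a regression on tensor product wavelet coefficients and proved asymptotic normality. Their theory assumes that the sheet is observed continuously and that its axes are the coordinate axes. An image, however, consists of pixels, and a tissue or a material has no reason to be aligned with them. This raises two questions. Can the whole Hurst vector still be estimated accurately when the orientation is unknown? How accurately can the orientation itself be found?

Roux et al.\ \cite{Roux} stressed this problem for operator scaling fields. They rotate the image by interpolation, repeat a hyperbolic wavelet analysis at each angle, and assess the result by simulation, observing that rotation increases the bias. Anisotropy directions of smooth stationary fields can be estimated from level sets \cite{Berzin}. Likelihood theory for product covariances with known axes was developed in \cite{Ying,Loh}. The recent theory of fixed-domain likelihood inference \cite{SimasWallin,Castruccio} treats stationary fields with a single spectral decay exponent, and \cite{Castruccio} expressly excludes separable models and direction-dependent smoothness. We know of no earlier convergence rate for an fBs with unknown axes.

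This paper answers both questions, up to logarithmic factors, for almost every orientation. Let $H_*=\min_jH_j$. From $N$ exact grid values, every $H_j$ is estimated with error $N^{-1/2}$, and the optimal error for the $j$th axis is
\begin{equation}\label{intro}
N^{-\frac32\cdot\frac{2H_*+1}{2H_j+1}}\quad\text{if }H_j\ge\tfrac14,
\qquad
N^{-\frac32+2(H_j-H_*)}\quad\text{if }H_j\le\tfrac14 .
\end{equation}
All these rates are faster than $N^{-1/2}$, and none depends on $d$. On an $n\times n$ image, where one pixel subtends an angle of order $n^{-1}$, the roughest axis is found to within about $n^{-3}$.

The reason is that the spectrum of an fBs is concentrated on $d$ thin ridges. Sampling winds them around the frequency torus, and for a typical orientation they seldom meet. Frequencies up to $N=n^d$ therefore remain informative, although the Nyquist frequency has order $n$. Tilted lattices are used in the same spirit in Frolov's cubature for functions of mixed smoothness \cite{Frolov}, and our arithmetic condition is of the type studied by Skriganov \cite{Skriganov}. The passage from separation of the laws to a rate for maximum likelihood is a standard covering argument in the tradition of Le Cam \cite{LeCam}. The main work is to bound that separation from both sides.

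Section \ref{pre} gives the model and three auxiliary lemmas. Section \ref{cov} studies the covariance of the sampled sheet. Theorems \ref{upper} and \ref{lower} are stated in Section \ref{main} and proved in Sections \ref{pfupper} and \ref{pflower}. Section \ref{disc} gives examples and shows that exceptional orientations exist.

\section{Preliminaries}\label{pre}

Let $d\ge2$ and $R_H(u,v)=\frac12(|u|^{2H}+|v|^{2H}-|u-v|^{2H})$. The fBs $B^H$ is the centered Gaussian field with covariance $\prod_jR_{H_j}(s_j,t_j)$. A \emph{frame} is an invertible matrix $A$ whose rows $a_1,\dots,a_d$, called the axes, are unit vectors. They need not be orthogonal. Frames carry the product $dA$ of the uniform probability measures on the sphere.

\begin{definition}
Let $D$ be a translate of $[0,1]^d$ with $0\notin D$, and put $D_n=D\cap n^{-1}\Z^d$ and $N=n^d$. The observations are
\begin{equation}
X(t)=\sigma B^H(At)+\tau\,\epsilon_t,\qquad t\in D_n .
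\end{equation}
The $\epsilon_t$ are standard normal and independent of each other and of $B^H$. The level $\tau=\tau_n\in[0,1]$ is known and may be zero. The parameter $\theta=(\sigma,H,A)$ lies in the compact set $\Theta$ given by
\[
\varepsilon_0\le\sigma\le\varepsilon_0^{-1},\quad \varepsilon_0\le H_j\le1-\varepsilon_0,\quad|\det A|\ge\varepsilon_0,\quad a_j\cdot t\ge\varepsilon_0\ \ (t\in D),
\]
where $\varepsilon_0\in(0,1/2)$ is so small that $\Theta$ has interior points.
\end{definition}

The last condition keeps the window away from the hyperplanes on which the sheet vanishes. The law $\PP_\theta$ of the data is unchanged by \emph{relabeling}, that is, by permuting the pairs $(H_j,a_j)$. We put
\[
\alpha_j=2H_j+1\in(1,3),\qquad\alpha_*=\min_j\alpha_j,\qquad \nu=\max(N^{-\alpha_*},\tau^2/N).
\]

We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\lessapprox b$ for $a\le(\log N)^Cb$. Constants depend only on $d,D,\varepsilon_0$. All assertions are for $n\ge n_0$, where $n_0$ may also depend on the number $\gamma$ introduced below.

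\begin{lemma}\label{gauss}
Let $p,p'$ be centered Gaussian densities with covariances $\Sigma,\Sigma'$, and let $\cB=-\log\int\sqrt{pp'}$.

(i) Let $0<\eta<1$. If $\Sigma'\ge(1+\eta)\Sigma$ on a complex subspace of dimension $k$, or $\Sigma'\le(1-\eta)\Sigma$ on such a subspace, then $\cB\gtrsim k\eta^2$.

(ii) The total variation distance satisfies $\mathrm{TV}\lesssim\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_{\rm HS}$.
\end{lemma}

\begin{proof}
Let $\mu_l$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Then $\cB=\frac12\sum_l\log\frac{1+\mu_l}{2\sqrt{\mu_l}}$, and (i) follows from the min-max principle. The Kullback--Leibler divergence is $\frac12\sum_l(\mu_l-1-\log\mu_l)$. Pinsker's inequality gives (ii) when the norm is at most $1/2$, and otherwise (ii) is trivial.
\end{proof}

\begin{definition}
For $\gamma>0$, let $\cD_\gamma$ be the set of frames $A$ such that both $G=A$ and $G=A^{-T}$ satisfy
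\begin{equation}\label{dio}
\prod\nolimits_{k=1}^d|(Gm)_k|\ge\gamma\log^{-d-1}(2+|m|),\qquad m\in\Z^d\setminus\{0\}.
\end{equation}
A frame is Diophantine if it belongs to some $\cD_\gamma$.
\end{definition}

Throughout, $\xi=A^{-T}\omega$ denotes the coordinates of a frequency $\omega=\sum_k\xi_ka_k$. Put
\[
\Gamma=2\pi n\Z^d,\quad\T=\R^d/\Gamma,\quad B(b)=\{\omega:|\xi_k|\le b_k\ \text{for all }k\},\quad\Lambda=N\log^{d+2}N .
\]
The following facts are standard (compare \cite{Frolov,Skriganov}).

\begin{lemma}\label{count}
Almost every frame, and almost every orthogonal matrix, is Diophantine. If $A\in\cD_\gamma$, then:

(i) $|a_j\cdot(s-t)|\ge2/\Lambda$ for all $j$ and all distinct $s,t\in D_n$;

(ii) if all $b_k\ge1$ and $\Pi=\prod b_k$, then $B(b)$ contains at most $C\,\Pi N^{-1}\log^{d+2}(N\Pi)$ nonzero points of $\Gamma$.
\end{lemma}

\begin{proof}
Let $G$ be uniform in a ball of matrices or on the orthogonal group. For $\eta<1/2$, the event $\prod_k|(Gm)_k|\le\eta|m|^d$ has probability $O(\eta\log^{d-1}(1/\eta))$. Since $\sum_{m\neq0}|m|^{-d}\log^{-2}(2+|m|)<\infty$, the Borel--Cantelli lemma gives \eqref{dio} almost surely for some $\gamma$. The map $G\mapsto G^{-T}$ preserves null sets, and normalizing the rows only changes $\gamma$.

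For (i), apply \eqref{dio} to $m=n(s-t)$ and bound the other $d-1$ factors by $\sqrt d\,n$. For (ii), every nonzero point of $\Gamma\cap B(2b)$ has $\prod|\xi_k|\ge V:=N\log^{-d-2}(N\Pi)$. If $\Pi<V$, no such point lies in $B(b)$. Otherwise cut $B(b)$ along $\xi_1$ into $O(\Pi/V)$ slabs of $\xi$-volume less than $V$. Each slab contains at most one point of $\Gamma$.
\end{proof}

For a complex measure $\mu$ on $D$, a kernel $K$ and a function $v$, write
\[
\hat\mu(\omega)=\int e^{-\ii\omega\cdot t}d\mu(t),\quad K[\mu]=\iint K(s,t)\,d\mu(s)\,d\bar\mu(t),\quad I_v[\mu]=\int_{\R^d}|\hat\mu|^2v\,d\omega .
\]
A vector $x\in\mathbb C^{D_n}$ is identified with the measure having mass $x(t)/N$ at $t$, and $\|x\|^2=N^{-1}\sum_t|x(t)|^2=(2\pi)^{-d}\int_\T|\hat x|^2$. If $K_\theta$ is the covariance kernel of $\sigma B^H(At)$, the covariance form of the data is
\[
\Sigma_\theta[x]=K_\theta[x]+\tau^2N^{-1}\|x\|^2 .
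\]
Inequalities between kernels refer to their forms, and products of nonnegative kernels are nonnegative. We say that $k$ has \emph{density} $f$ if $k(t)=\int e^{-\ii\omega\cdot t}f(\omega)d\omega$; then $k(s-t)$ has the form $I_f$. A function $v\ge0$ is \emph{moderate} if $v(\omega+\omega')\le C(1+|\omega'|)^Cv(\omega)$.

\begin{lemma}\label{mult}
Let $k$ have density $f$, with $|f|\le v$ and $v$ moderate and integrable. Then $K(s,t)=\Psi(s,t)k(s-t)$ satisfies $|K[\mu]|\lesssim\|\Psi\|\,I_v[\mu]$, where $\|\Psi\|$ is a $C^p$ norm, of fixed large order, on a neighborhood of $D\times D$.
\end{lemma}

\begin{proof}
After a cutoff, $\Psi(s,t)=\iint e^{-\ii\eta\cdot s+\ii\eta'\cdot t}\tilde\Psi(\eta,\eta')\,d\eta\,d\eta'$ with $|\tilde\Psi|\lesssim\|\Psi\|(1+|\eta|+|\eta'|)^{-p}$. Thus $K[\mu]=\iiint\tilde\Psi(\eta,\eta')f(\omega)\hat\mu(\omega+\eta)\overline{\hat\mu(\omega+\eta')}$. Apply the Cauchy--Schwarz inequality in $\omega$ and then moderateness.
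\end{proof}

\section{Maximum likelihood estimator}

\subsection{Covariance and wave packets of the tilted sheet}\label{cov}

Fix an even smooth $\phi$, supported in $[-\varepsilon_0,\varepsilon_0]$, with $\phi(0)=1$ and with a density $\psi\ge0$ such that $\psi(0)>0$. For a scalar $H$ put $\alpha=2H+1$ and $c_H^{-1}=2\int_0^\infty(1-\phi(y))y^{-\alpha}dy$. Scaling gives
\[
R_H(u,v)=c_H\int_0^\infty\{1-\phi(\lambda u)-\phi(\lambda v)+\phi(\lambda(u-v))\}\lambda^{-\alpha}d\lambda .
\]
The bracket equals $\int(e^{-\ii\lambda yu}-1)(e^{\ii\lambda yv}-1)\psi(y)dy$, so it is a nonnegative kernel. It is $O(\lambda^2)$ as $\lambda\to0$, together with its derivatives in $u,v$. Hence, for $u,v\ge\varepsilon_0$,
\begin{equation}\label{split}
R_H(u,v)=S_H(u,v)+k_H^{1,\infty}(u-v),\qquad k_H^{a,b}(u)=c_H\int_a^b\phi(\lambda u)\lambda^{-\alpha}d\lambda .
\end{equation}
Here $S_H$, the integral over $(0,1)$ plus the constant $c_H/(2H)$, is a nonnegative kernel that is smooth in $(H,u,v)$.

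Given cutoffs $\Lambda_j\in[2,\infty]$, define the following kernels of $(s,t)\in D\times D$:
\[
R_j=R_{H_j}(a_j\cdot s,a_j\cdot t),\quad R_j^{\rm hi}=k_{H_j}^{\Lambda_j,\infty}(a_j\cdot(s-t)),\quad R_j^{\rm lo}=R_j-R_j^{\rm hi}.
\]
All are nonnegative. Fix $\phi_0\in C_c^\infty(\R)$ equal to one on $[-\sqrt d,\sqrt d]$. By \eqref{split},
\begin{equation}\label{expand}
K_\theta^{\rm lo}:=\sigma^2\prod\nolimits_jR_j^{\rm lo}=\sum\nolimits_{J\subset\{1,\dots,d\}}\Psi_J(s,t)\,k_J(s-t),
\end{equation}
where
\[
\Psi_J=\prod_{j\in J}S_{H_j}(a_j\cdot s,a_j\cdot t),\qquad k_J(t)=\sigma^2\prod_{j\in J}\phi_0(a_j\cdot t)\prod_{j\notin J}k_{H_j}^{1,\Lambda_j}(a_j\cdot t).
\]
Let $f_\theta$ be the density of $k_\emptyset$. With $\jp u=1+|u|$ and $C_H=c_H\int_0^\infty y^{\alpha-1}\psi(y)dy$, put
\[
g=\prod_k\jp{\xi_k}^{-\alpha_k},\qquad g_*=\prod_k\jp{\xi_k}^{-\alpha_*},\qquad f_\theta^0=\frac{\sigma^2}{|\det A|}\prod_kC_{H_k}|\xi_k|^{-\alpha_k}.
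\]
We shall use the following bounds for $a\ge1$, obtained by splitting the integrals at $\lambda=\jp u$:
\begin{equation}\label{ints}
\int_a^\infty\frac{\lambda^{-\alpha-1}d\lambda}{\jp{u/\lambda}^{5}}\lesssim\max(a,\jp u)^{-\alpha},\qquad
\int_1^a\frac{\lambda^{-\alpha}d\lambda}{\jp{u/\lambda}^{5}}\lesssim\jp u^{-\alpha}\min(a,\jp u).
\end{equation}

\begin{proposition}\label{spec}
Let $\theta\in\Theta$.

(i) If all $\Lambda_k=\infty$, then $f_\theta\asymp g$, $K_\theta\asymp I_g$, and $|K_\theta-I_{f_\theta}|\lesssim I_{g\sum_k\jp{\xi_k}^{-2}}$.

(ii) We have $f_\theta=f_\theta^0\prod_k\Upsilon_k$, where $\Upsilon_k$ depends only on $H_k,|\xi_k|,\Lambda_k$. If $\beta$ is large and $\beta\lesssim|\xi_k|\lesssim\Lambda_k/\beta$, then $\log\Upsilon_k$ and its first derivatives in $H_k$ and $\log|\xi_k|$ are $O(1/\beta)$.

(iii) If $A\in\cD_\gamma$, then $\Sigma_\theta[x]\gtrapprox\nu\|x\|^2$.
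\end{proposition}

\begin{proof}
(i) The density of $k_H^{a,b}$ at $u$ is $c_H\int_a^b\lambda^{-\alpha-1}\psi(u/\lambda)d\lambda$. By \eqref{ints} and $\psi(0)>0$, we get $f_\theta\asymp g$. Also, the density of $k_J$ is $O(g\prod_{j\in J}\jp{\xi_j}^{-2})$. Every term of \eqref{expand} is nonnegative on $D$, and Lemma \ref{mult} bounds those with $J\ne\emptyset$.

(ii) The substitution $y=|\xi_k|/\lambda$ shows that $\Upsilon_k$ is the fraction of $\int_0^\infty y^{\alpha_k-1}\psi(y)dy$ contributed by $[|\xi_k|/\Lambda_k,|\xi_k|]$. Now use $\alpha_k\ge1+2\varepsilon_0$ and the rapid decay of $\psi$.

(iii) Take $j$ with $\alpha_j=\alpha_*$, and $\Lambda_j=\Lambda$. Then $K_\theta\ge\sigma^2R_j^{\rm hi}\prod_{k\ne j}R_k$. By Lemma \ref{count}(i), the last kernel is diagonal on $D_n$, with entries $\gtrsim\Lambda^{1-\alpha_*}$. Its form is therefore $\gtrapprox N^{-\alpha_*}\|x\|^2$. Add the noise term.
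\end{proof}

Wave packets will play the role that wavelets have in \cite{WuDing}. They allow us to discard badly aliased frequencies one at a time. Fix a real nonzero $\chi\in C_c^\infty(\operatorname{int}D)$ and a large constant $C_0$. A finite set $\Xi\subset\R^d$ is \emph{separated} if the points $\eta+m$, indexed by $(\eta,m)\in\Xi\times\Gamma$, have mutual distances at least $C_0$. Put
\begin{equation}\label{packet}
y(t)=\chi(t)\sum\nolimits_{\eta\in\Xi}c_\eta e^{\ii\eta\cdot t},\qquad x=y|_{D_n},\qquad\sum|c_\eta|^2=1 .
\end{equation}
We identify $y$ with the measure $y(t)dt$, and write $v^\sharp(\omega)=\sum_{m\in\Gamma\setminus\{0\}}v(\omega+m)$.

\begin{lemma}\label{wave}
If $\Xi$ is separated, then $\|x\|^2\asymp\int|\hat y|^2\asymp1$. For moderate $v$ and $R\ge1$,
\[
I_v[y]\lesssim\max_\Xi v,\qquad\int_{\operatorname{dist}(\omega,\Xi)>R}|\hat y|^2v\lesssim R^{-2}\max_\Xi v,\qquad I_v[x-y]\lesssim\max_\Xi v^\sharp .
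\]
\end{lemma}

\begin{proof}
By Poisson summation, $\hat x=\sum_{m\in\Gamma}\hat y(\cdot+m)$. The continuous and discrete Gram matrices of the packets have entries $\widehat{\chi^2}(\eta-\eta')$ and $\sum_m\widehat{\chi^2}(\eta-\eta'+m)$. Both are uniformly diagonally dominant if $C_0$ is large. Separation gives $\sum_{\eta,m}|\hat\chi(\omega+m-\eta)|\lesssim1$, so the Cauchy--Schwarz inequality yields
\[
|\hat y(\omega)|^2\lesssim\sum_\eta|c_\eta|^2|\hat\chi(\omega-\eta)|,\qquad|\hat x(\omega)-\hat y(\omega)|^2\lesssim\sum_\eta|c_\eta|^2\sum_{m\ne0}|\hat\chi(\omega+m-\eta)|.
\]
Integrate against $v$, using moderateness and the rapid decay of $\hat\chi$.
\end{proof}

\begin{lemma}\label{alias}
Let $A\in\cD_\gamma$ and $1\le s_k\le N$. Let $\Xi\subset B(2s)$ be separated, with $\#\Xi\gtrsim\prod s_k$. Then $g_*^\sharp(\eta)\lessapprox N^{-\alpha_*}$ for at least half of the points $\eta\in\Xi$.
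\end{lemma}

\begin{proof}
Let $\lambda$ range over $\{1,2,4,\dots\}^d$ and put $\Pi_\lambda=\prod\lambda_k$, so that $g_*\lesssim\sum_\lambda\Pi_\lambda^{-\alpha_*}1_{B(\lambda)}$. We count the pairs $(\eta,m)$ with $m\ne0$ and $\eta+m\in B(\lambda)$. Here $m\in B(2s+\lambda)$, which by Lemma \ref{count} leaves $O(N^{-1}\log^{d+2}(N\Pi_\lambda)\prod\max(s_k,\lambda_k))$ choices. For each $m$ there are $O(\prod\min(s_k,\lambda_k))$ choices of $\eta$. The number of pairs is thus $O(\#\Xi\,\Pi_\lambda N^{-1}\log^{d+2}(N\Pi_\lambda))$.

Put $p=1/\alpha_*+1/\log N\le1$. By subadditivity of the $p$th power,
\[
\frac1{\#\Xi}\sum_{\eta\in\Xi}g_*^\sharp(\eta)^p\lesssim\frac1N\sum_\lambda\Pi_\lambda^{-\alpha_*/\log N}\log^{d+2}(N\Pi_\lambda)\lessapprox\frac1N .
\]
Since $N^{-1/p}\asymp N^{-\alpha_*}$, Markov's inequality finishes the proof.
\end{proof}

\subsection{Estimation of the parameters and its asymptotic behavior}\label{main}

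Let $\hat\theta=(\hat\sigma,\hat H,\hat A)$ be any measurable maximizer of the likelihood over the whole of $\Theta$. Define
\begin{equation}\label{rates}
M_j=\nu^{-1/\alpha_j},\quad M_*=\nu^{-1/\alpha_*},\quad r_0=M_*^{-1/2},\quad r_j=\min\big(M_j^{-3/2},\ \nu N^{\alpha_j-3/2}\big).
\end{equation}
Thus $M_j$ is the frequency at which the $j$th ridge sinks to the level $\nu$ of aliasing and noise.

\begin{theorem}\label{upper}
There are $\kappa,C>0$ such that, for all large $n$ and all $\theta\in\Theta$, the following hold after relabeling $\hat\theta$, with $\PP_\theta$-probability at least $1-N^{-2}$.

(i) The errors of $\hat\sigma$, $\hat H$ and all $\hat a_j$ are at most $N^{-\kappa}$.

(ii) If $A\in\cD_\gamma$ and $n\ge n_0(\gamma)$, then
\[
|\hat\sigma-\sigma|+|\hat H-H|\le r_0\log^CN,\qquad|\hat a_j-a_j|\le r_j\log^CN\quad(1\le j\le d).
\]
In particular, (ii) applies to almost every frame.
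\end{theorem}

\begin{theorem}\label{lower}
There is $C>0$ with the following properties.

(i) Let $\theta,\theta'\in\Theta$, $A\in\cD_\gamma$ and $n\ge n_0(\gamma)$. If $|\sigma'-\sigma|+|H'-H|\le r_0\log^{-C}N$ and $|a_j'-a_j|\le r_j\log^{-C}N$ for all $j$, then $\mathrm{TV}(\PP_\theta,\PP_{\theta'})\le1/\log N$.

(ii) Fix $\sigma$, $H$ and $j$. For every sequence of estimators $\tilde a$, which may depend on $\sigma$ and $H$,
\[
\int_{\{A:(\sigma,H,A)\in\Theta\}}\PP_{\sigma,H,A}\big(|\tilde a-a_j|\le r_j\log^{-C-2}N\big)\,dA\longrightarrow0 .
\]
\end{theorem}

\begin{remark}
For every small $\gamma$, the minimax rates over frames in $\cD_\gamma$ are therefore $r_0$ and $r_j$, up to logarithms. Taking $A'=A$ in Theorem \ref{lower}(i) shows that knowledge of the axes would not improve the exponent for $H$. Part (ii) shows that no estimator has a better exponent for an axis on any set of frames of positive measure.
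\end{remark}

\begin{remark}
For $\tau=0$ we have $r_0=N^{-1/2}$, and $r_j$ is given by \eqref{intro}. For $\tau=1$,
\[
r_0=N^{-1/(4H_*+2)},\qquad r_j=\begin{cases}N^{-3/(4H_j+2)},&H_j\ge1/4,\\ N^{-3/2+2H_j},&H_j\le1/4.\end{cases}
\]
Here $r_0$ is the rate of Gloter and Hoffmann \cite{GH} for a one-dimensional fractional Brownian motion of index $H_*$ observed $N$ times in noise. Every axis is still estimated faster than $N^{-1/2}$.
\end{remark}

\subsection{Proof of Theorem \ref{upper}}\label{pfupper}

For $\theta,\theta'\in\Theta$, let $\cB=\cB(\theta,\theta')$ be as in Lemma \ref{gauss}, and put
\[
h=|\sigma'-\sigma|+|H'-H|,\qquad\delta_j=|a_j'-a_j|,\qquad\delta=\max_j\delta_j,
\]
\[
z_0=h/r_0,\qquad z_j=\delta_j/r_j,\qquad z=\max_{0\le j\le d}z_j .
\]
Primed objects refer to $\theta'$, and all others to $\theta$. Write $a_j-a_j'=\sum_ke_{kj}a_k'$. If $\delta\le1$, then
\begin{equation}\label{coord}
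\xi_k'=\xi_k+\sum\nolimits_je_{kj}\xi_j,\qquad|e_{kj}|\lesssim\delta_j,\qquad\max_{k\ne j}|e_{kj}|\gtrsim\delta_j .
\end{equation}
The last bound holds because $a_j-a_j'$ has distance at least $\delta_j/2$ from the line $\R a_j'$. From $N^{-\alpha_*}\le\nu\le1/N$ and $1+2\varepsilon_0\le\alpha_j<3$ we also get, for some $\kappa_1>0$,
\begin{equation}\label{facts}
N^{1/3}\le M_j\le M_*\le N,\qquad r_j\le N^{-\kappa_1}r_0,\qquad r_0\le\nu N^{\alpha_*-1/2}.
\end{equation}

Low frequencies give a first localization, which needs no arithmetic condition.

\begin{lemma}\label{crude}
Let $\kappa=\varepsilon_0/(10d^2)$. If $\cB\le N^\kappa$, then $h+\delta\le N^{-\kappa}$ after relabeling $\theta'$.
\end{lemma}

\begin{proof}
Put $\varphi=\log(f^0_{\theta'}/f^0_\theta)$ and $W=n^{\varepsilon_0/(2d)}=N^{5\kappa}$. Let $U$ be the set of $\omega$ with $1<|\omega|<2$ and $|\xi_k|,|\xi_k'|>c_1$ for all $k$. We choose $c_1$ so small that $U$ is nonempty for all pairs $\theta,\theta'$.

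Take $\omega_0\in U$ and $\omega_1\in\{W\omega_0,2W\omega_0\}$. Let $\Xi$ consist of the points of $C_0\Z^d$ within distance $W^{3/4}$ of $\omega_1$. It is separated, and $\#\Xi\gtrsim W^{3/2}$. On $\Xi$, moderateness gives
\[
g^\sharp\lesssim\int_{|\omega|\ge n}g\lesssim n^{-2\varepsilon_0}=W^{-4d}\lesssim W^{-2}f_\theta^0(\omega_1).
\]
The term $\tau^2/N$ obeys the same bound. By Proposition \ref{spec}(i),(ii) and Lemma \ref{wave} with $R=W^{3/4}$, the packets \eqref{packet} satisfy
\[
\Sigma_\theta[x]=\big(1+O(W^{-1/4})\big)f_\theta^0(\omega_1)\int|\hat y|^2,
\]
and likewise for $\theta'$. If $|\varphi(\omega_1)|$ exceeded a large multiple of $W^{-1/4}$, Lemma \ref{gauss}(i) would give $\cB\gtrsim W$. Hence $|\varphi(\omega_1)|\lesssim W^{-1/4}$ for both choices of $\omega_1$. Since $\varphi(b\omega_0)$ is affine in $\log b$, we obtain $\sup_U|\varphi|\lesssim W^{-1/4}\log W$.

It remains to prove that $h+\delta\lesssim\sup_U|\varphi|$ for the best labeling. Otherwise there is a convergent sequence of optimally labeled pairs along which $\sup_U|\varphi|/(h+\delta)\to0$. Choose a closed ball $U_0$ inside the set $U$ of the limit pair. It lies in $U$ for all late terms, so the limit pair has $\varphi=0$ on $U_0$. Differentiating gives the identity of rational functions
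\[
\sum\nolimits_k\alpha_k\nabla\xi_k/\xi_k=\sum\nolimits_k\alpha_k'\nabla\xi_k'/\xi_k' .
\]
Comparing poles and residues, the hyperplanes $\{\xi_k=0\}$ and their exponents agree up to relabeling. Their intersections give $a_k'=\pm a_k$, and positivity on $D$ fixes the signs. Then $\sigma'=\sigma$ as well.

Thus $h+\delta\to0$ along the sequence. By \eqref{coord} and Taylor's formula, on $U_0$ the function $\varphi$ equals, up to $O((h+\delta)^2)$, a combination of
\[
1,\qquad\log|\xi_k|,\qquad\xi_j/\xi_k\quad(j\ne k).
\]
The nonconstant terms have coefficients $\alpha_k-\alpha_k'$ and $-\alpha_ke_{kj}$, which control $|H'-H|+\delta$. The constant term then controls $|\sigma'-\sigma|$. These functions are linearly independent on $U_0$. So $\sup_{U_0}|\varphi|\ge c(h+\delta)$ along the sequence for some $c>0$, a contradiction.
\end{proof}

We next compare two nearby parameters at all frequencies. Assume
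\begin{equation}\label{near}
\theta,\theta'\in\Theta,\qquad A\in\cD_\gamma,\qquad h+\delta\le N^{-\kappa}.
\end{equation}
No arithmetic condition is placed on $A'$. For both parameters use the cutoffs $\Lambda_j=\min(\Lambda,c_0/\delta_j)$, where $c_0$ is a small constant, and write $f=f_\theta$ and $f'=f_{\theta'}$. Define the moderate functions
\[
q=g\Big(h+\sum_j\delta_j\min(\jp{\xi_j},\Lambda_j)\Big),\qquad
\varrho=\sum_j\Big(\jp{\xi_j}^{-2}+\min(1,\jp{\xi_j}/\Lambda_j)^{\alpha_j-1}\Big),
\]
and the number $\zeta=\min(N^{-\alpha_*},z\nu N^{-1/2})$.

\begin{proposition}\label{compare}
Under \eqref{near}, $\Sigma_{\theta'}-\Sigma_\theta=E+P$ for Hermitian forms $E,P$, and:

(i) $|f'-f|\lessapprox q\lessapprox\zeta N^{\alpha_*}g_*$;

(ii) $|E[x]-I_{f'-f}[x]|\lessapprox I_{q\varrho}[x]+\zeta\|x\|^2$;

(iii) $P\ge0$, and $\|P\|_{\rm HS}\lessapprox z\nu$ if $\delta_j\le1/M_j$ for all $j$.

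The Hilbert--Schmidt norm in (iii) is taken with respect to $\|\cdot\|$.
\end{proposition}

\begin{proof}
\emph{The weight $q$.} We have $q\lesssim g\le g_*$. Also, by \eqref{rates} and \eqref{facts},
\[
q/g_*\le h+\sum\nolimits_j\delta_j\max(1,\Lambda^{1+\alpha_*-\alpha_j})\lessapprox z\nu N^{\alpha_*-1/2}.
\]
This proves the second bound in (i). In the same way, $h+\delta\lesssim\zeta N^{\alpha_*}$.

\emph{Low frequencies.} Fix $J$ in \eqref{expand} and put $\lambda_j=1$ for $j\in J$. Then $k_J(t)$ is the integral, over $1\le\lambda_j\le\Lambda_j$ for $j\notin J$, of
\[
\sigma^2\prod_{j\notin J}c_{H_j}\lambda_j^{-\alpha_j}\cdot\Phi(w),\qquad w_j=\lambda_ja_j\cdot t,\qquad\Phi(w)=\prod_{j\in J}\phi_0(w_j)\prod_{j\notin J}\phi(w_j).
\]
Passing to $\theta'$ multiplies the coefficient by $1+O(h\log N)$. It replaces $w$ by $(I+Y)w$, where $Y_{jk}=\lambda_j((A'-A)A^{-1})_{jk}/\lambda_k$. Hence $\|Y\|\le C\sum\delta_j\lambda_j\le1/2$ if $c_0$ is small. The difference of the two integrands is therefore a function of $w$ supported in a fixed ball, whose derivatives of any fixed order are
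\[
O\Big(\big(h\log N+\sum\nolimits_j\delta_j\lambda_j\big)\prod\nolimits_j\lambda_j^{-\alpha_j}\Big).
\]
As a function of $t$, its density is bounded by this quantity times $\prod_j\lambda_j^{-1}\jp{\xi_j/\lambda_j}^{-5}$. Integrating with \eqref{ints}, the density of $k_J'-k_J$ has modulus $\lessapprox q\prod_{j\in J}\jp{\xi_j}^{-2}$. The case $J=\emptyset$ completes (i).

For $J\neq\emptyset$ write $\Psi_J'k_J'-\Psi_Jk_J=\Psi_J'(k_J'-k_J)+(\Psi_J'-\Psi_J)k_J$. Here $\|\Psi_J'-\Psi_J\|\lesssim h+\delta$ and $(h+\delta)g\le q$. Lemma \ref{mult} gives
\begin{equation}\label{low}
|K_{\theta'}^{\rm lo}-K_\theta^{\rm lo}-I_{f'-f}|\lessapprox I_{q\varrho}.
\end{equation}

\emph{High frequencies.} We have $K_\theta-K_\theta^{\rm lo}=\sum_jU_j$, where
\[
U_j=\sigma^2R_j^{\rm hi}\prod\nolimits_{k<j}R_k^{\rm lo}\prod\nolimits_{k>j}R_k\ge0,
\]
and similarly for $\theta'$.

If $\Lambda_j=\Lambda$, then $\delta_j\le c_0/\Lambda$. By Lemma \ref{count}(i), both $|a_j\cdot(s-t)|$ and $|a_j'\cdot(s-t)|$ are at least $1/\Lambda$ for distinct $s,t\in D_n$. So $U_j$ and $U_j'$ are diagonal on $D_n$. Their diagonal entries are explicit smooth functions of the parameter, and differ by $\lessapprox(h+\delta)N^{1-\alpha_j}$. Hence $|(U_j'-U_j)[x]|\lessapprox\zeta\|x\|^2$.

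If $\Lambda_j=c_0/\delta_j<\Lambda$, bound each $R_k^{\rm lo}$ by $R_k$ and expand as in \eqref{expand}. By \eqref{ints} and Lemma \ref{mult}, $U_j\lesssim I_v$ with $v=g\min(1,\jp{\xi_j}/\Lambda_j)^{\alpha_j}\lesssim q\varrho$. Let $P$ be the sum of the $U_j'$ over these indices $j$. Then $P\ge0$, and (ii) follows from \eqref{low} and the last two bounds.

For these $j$, the entries of $U_j'$ are $O(\delta_j^{\alpha_j-1})$ and vanish unless $|a_j\cdot(s-t)|\lesssim\delta_j$. By Lemma \ref{count}(i), each row has $O(\delta_j\Lambda)$ nonzero entries. Therefore
\[
\|U_j'\|_{\rm HS}^2=N^{-2}\sum\nolimits_{s,t}U_j'(s,t)^2\lessapprox\delta_j^{2\alpha_j-1}.
\]
For $c_0/\Lambda\le\delta_j\le1/M_j$, monotonicity gives $\delta_j^{\alpha_j-3/2}\lessapprox\max(M_j^{3/2-\alpha_j},N^{3/2-\alpha_j})=\nu/r_j$. This proves (iii).
\end{proof}

The next lemma tests the parameters at frequency $L$ on the $i$th ridge.

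\begin{lemma}\label{test}
There is $\ell=(\log N)^C$ with the following property. Assume \eqref{near}, fix $i$, and let $\ell\le L\le\min(N,1/\delta_i)/\ell$.

(i) If $\delta_iL\ge\ell(h+\delta)$ and $\delta_iL^{1-\alpha_i}\ge\ell\zeta$, then $\cB\gtrapprox\delta_i^2L^3/(1+\nu L^{\alpha_i})^2$.

(ii) If $\delta_j\le1/M_j$ for all $j$, $h\ge\ell(\delta+\delta_iL)$ and $hL^{1/2-\alpha_i}\ge\ell z\nu$, then $\cB\gtrapprox h^2L/(1+\nu L^{\alpha_i})^2$.
\end{lemma}

\begin{proof}
We shall choose $\beta$ to be a large power of $\log N$, and then $\ell$ to be a large power of $\beta$. Until they are chosen, implied constants and exponents do not depend on them. Put $s_i=L$ and $s_k=\beta$ for $k\ne i$. Let $S$ be a box on which $s_k\le|\xi_k|\le2s_k$ and each $\xi_k$ has a fixed sign. Put
\[
g_S=\prod\nolimits_ks_k^{-\alpha_k},\qquad u=h+\beta\delta+\delta_iL .
\]
On $S$ we have $f\asymp g\asymp g_S$, $q\lesssim g_Su$ and $\varrho\lesssim\beta^{-2}$. Proposition \ref{spec}(ii) and \eqref{coord} give, on $S$,
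\begin{equation}\label{logratio}
\log\frac{f'}f=\varphi_0-\sum_{k\ne i}\alpha_k'\log\Big(1+e_{ki}\frac{\xi_i}{\xi_k}\Big)+O\Big(\delta+\frac h\beta+\frac{\delta_iL}{\beta^2}\Big).
\end{equation}
Here $\varphi_0=b-\sum_k(\alpha_k'-\alpha_k)\log|\xi_k|$, and $b$ is the change in $\log(\sigma^2\prod_kC_{H_k})$. Note that $|b|+|H'-H|\asymp h$.

In case (i), $u\asymp\delta_iL$ and $|\varphi_0|\lesssim u\ell^{-1}\log N$. Choose the signs so that $e_{ki}\xi_i/\xi_k\le0$ for all $k\ne i$. By \eqref{coord} and \eqref{logratio}, $f'-f\gtrsim g_Su/\beta$ on $S':=S$.

In case (ii), $u\asymp h$. Let $m_0=\max_S|\varphi_0|$. Comparing corners of $S$ gives $|H'-H|\lesssim m_0$, and then $|b|\lesssim m_0\log N$. Thus $m_0\gtrsim h/\log N$. Moreover, $\varphi_0$ has constant sign and modulus at least $m_0/2$ on a box $S'\subset S$ with sides $\gtrsim s_k$. The other terms in \eqref{logratio} are $O(h/\beta)$. So $f'-f$ has constant sign on $S'$, and $|f'-f|\gtrsim g_Su/\beta$ there.

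In both cases, let $\Xi$ consist of the points of $C_0\Z^d$ in the box concentric with $S'$ and of half its size. Then $\#\Xi\asymp L\beta^{d-1}\le N\beta^{d-1}/\ell$. By Lemma \ref{count}(ii), $B(Cs)$ contains no nonzero point of $\Gamma$, so $\Xi$ is separated. Keep only the points supplied by Lemma \ref{alias}. Their packets span a space $V$ with $\dim V\gtrsim L$. Lemma \ref{wave} and Proposition \ref{compare}(i) give $I_g[x-y]\lessapprox N^{-\alpha_*}$ and $I_q[x-y]\lessapprox\zeta$. In particular,
\begin{equation}\label{variance}
\Sigma_\theta[x]\lessapprox L^{-\alpha_i}+\nu .
\end{equation}
Use the inequality $\big||\hat x|^2-|\hat y|^2\big|\le\beta^{-2}|\hat y|^2+2\beta^2|\hat x-\hat y|^2$, Proposition \ref{compare}(i),(ii), and Lemma \ref{wave} with $R\asymp\beta$. They yield
\begin{equation}\label{master}
\Big|E[x]-\int_{S'}|\hat y|^2(f'-f)\Big|\lessapprox\beta^{-2}g_Su+\beta^2\zeta,\qquad\int_{S'}|\hat y|^2\asymp1 .
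\end{equation}

Fix $\beta$ so that the first error term, including its logarithmic factor, is $o(g_Su/\beta)$. In both cases the hypotheses imply $\zeta\le uL^{-\alpha_i}/\ell$; in case (ii) this uses $\zeta\le z\nu L^{-1/2}$. So the second error term is also $o(g_Su/\beta)$ once $\ell$ is large. Consequently $E$ has constant sign on $V$, and $|E[x]|\gtrsim g_Su/\beta\gtrapprox uL^{-\alpha_i}$.

In case (i) this sign is positive, and adding $P\ge0$ preserves the bound. In case (ii), Proposition \ref{compare}(iii) gives a subspace of $V$, of at least half its dimension, on which $P[x]\lessapprox z\nu L^{-1/2}\le uL^{-\alpha_i}/\ell$. On that subspace $P$ is negligible compared with $E$ if $\ell$ is large. By \eqref{variance}, Lemma \ref{gauss}(i) applies in both cases with $k\gtrsim L$ and $\eta\gtrapprox u/(1+\nu L^{\alpha_i})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By Proposition \ref{spec}(i), $\Sigma_{\theta'}[x]\gtrsim n^{-3d}\|x\|^2$ for all $\theta'\in\Theta$. The covariance entries are uniformly H\"older continuous in $\theta'$. Hence, for a suitable $C_1$ and on the event $\max_t|X(t)|\le N$, the log-likelihood varies by at most one between parameters at distance at most $N^{-C_1}$.

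Choose an $N^{-C_1}$-net, of size at most $N^C$, inside the set $\{\theta':\cB(\theta,\theta')>\log^2N\}$. If $\hat\theta$ lies in this set and the above event occurs, some point of the net has likelihood ratio at least $1/e$ against $\theta$. Markov's inequality, applied to the square root of that ratio, bounds the total probability by $N^Ce^{1/2-\log^2N}$. Thus $\cB(\theta,\hat\theta)\le\log^2N$ with probability at least $1-N^{-2}$. Lemma \ref{crude} now proves (i).

For (ii) it suffices to show that \eqref{near} and $\cB\le\log^2N$ imply $z\lessapprox1$. Put $T=\ell^{1/\varepsilon_0}$, so that $T\ge\ell^2$ and $T^{\alpha_j-1}\ge\ell^2$.

\emph{Step 1: $\delta_j\le1/M_j$ for all $j$.} Suppose $\delta_i>1/M_i$, and take $L=1/(T\delta_i)\in[N^\kappa/T,M_i/T]$. Then $\delta_iL=1/T\ge\ell(h+\delta)$ and $\delta_iL^{1-\alpha_i}=T^{\alpha_i-1}\delta_i^{\alpha_i}\ge\ell\nu\ge\ell\zeta$. Lemma \ref{test}(i) gives $\cB\gtrapprox N^\kappa$, which is impossible.

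\emph{Step 2: the case $z_0<z/T^2$.} Choose $i\ge1$ with $z_i=z$. Put $L_i=M_i$ if $\alpha_i\ge3/2$, and $L_i=N$ otherwise, so that $r_i=\nu L_i^{\alpha_i-3/2}$. Take $L=L'/T$, where $L'=\min(L_i,1/\delta_i)\ge M_i$. We have
\[
\delta_iL_i=z\nu L_i^{\alpha_i-1/2}\ge zM_i^{-1/2}\ge zr_0,
\]
so $\delta_iL\ge\min(zr_0,1)/T$. By \eqref{facts}, $h+\delta\le\min(2zr_0/T^2,N^{-\kappa})$. Hence $\delta_iL\ge\ell(h+\delta)$. Also,
\[
\delta_iL^{1-\alpha_i}\ge T^{\alpha_i-1}z\nu L_i^{-1/2}\ge\ell\zeta .
\]
Since $\nu L'^{\alpha_i}\ge1$, Lemma \ref{test}(i) yields $\cB\gtrapprox(\delta_iL'^{\,3/2-\alpha_i}/\nu)^2$. If $L'=L_i$, the right side is $z^2$. Otherwise $\alpha_i<3/2$ and $\delta_i>1/N$, and the right side is
\[
\delta_i^{2\alpha_i-1}\nu^{-2}=z\,\delta_i^{2\alpha_i-2}N^{\alpha_i-3/2}\nu^{-1}\ge zN^{3/2-\alpha_i}\ge z .
\]
In both situations $z\lessapprox1$.

\emph{Step 3: the case $z_0\ge z/T^2$.} Choose $i$ with $\alpha_i=\alpha_*$, and take $L=M_*/T^6$. Then
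\[
\delta+\delta_iL\le zr_0(N^{-\kappa_1}+T^{-6})\le h/\ell,\qquad hL^{1/2-\alpha_*}\ge z_0\nu T^3\ge\ell z\nu .
\]
Lemma \ref{test}(ii) gives $\cB\gtrapprox h^2M_*=z_0^2\gtrapprox z^2$. Again $z\lessapprox1$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{pflower}

Part (i) follows from Lemma \ref{gauss}(ii) and the next lemma.

\begin{lemma}\label{hs}
If $\theta,\theta'\in\Theta$, $A\in\cD_\gamma$ and $z\le1$, then $\|\Sigma_\theta^{-1/2}(\Sigma_{\theta'}-\Sigma_\theta)\Sigma_\theta^{-1/2}\|_{\rm HS}\lessapprox z$.
\end{lemma}

\begin{proof}
By \eqref{facts}, condition \eqref{near} holds, and $\delta_j\le r_j\le1/M_j$. Propositions \ref{spec}(iii) and \ref{compare}(iii) show that $P$ contributes $\lessapprox z$. To treat $E$, define on $\T$
\[
F=g+g^\sharp+\nu,\qquad w=(q+q^\sharp+\zeta)/F .
\]
Propositions \ref{spec} and \ref{compare} give $\Sigma_\theta[x]\gtrapprox\int_\T|\hat x|^2F$ and $|E[x]|\lessapprox\int_\T|\hat x|^2Fw$.

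As $x$ is supported in $D$, $\hat x$ is reproduced by convolution with a fixed Schwartz function. Since $F$ is moderate and periodic, it follows that
\begin{equation}\label{point}
F(\omega)|\hat x(\omega)|^2\lesssim\int_{\R^d}\frac{F(\omega')|\hat x(\omega')|^2}{(1+|\omega-\omega'|)^{d+1}}\,d\omega'\lesssim\int_\T|\hat x|^2F .
\end{equation}
Let $(x_l)$ be a basis that diagonalizes $E$ and is orthonormal for $\int_\T|\hat x|^2F$. By \eqref{point}, $F\sum_l|\hat x_l|^2\lesssim1$. Jensen's inequality then gives
\[
\|\Sigma_\theta^{-1/2}E\Sigma_\theta^{-1/2}\|_{\rm HS}^2\lessapprox\sum_lE[x_l]^2\lessapprox\sum_l\int_\T|\hat x_l|^2Fw^2\lesssim\int_\T w^2 .
\]
It remains to prove $\|w\|_{L^2(\T)}\lessapprox z$. The term $\zeta/F$ has norm $\lesssim N^{1/2}\zeta/\nu\le z$.

For $\lambda\in\{1,2,4,\dots\}^d$, let $Q_\lambda=\{\omega:\lambda_k\le\jp{\xi_k}<2\lambda_k\text{ for all }k\}$, $\Pi=\prod\lambda_k$ and $g_\lambda=\prod\lambda_k^{-\alpha_k}$. Let $n_\lambda(\omega)$ count the $m\in\Gamma$ with $\omega+m\in Q_\lambda$. By Lemma \ref{count}(ii),
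\begin{equation}\label{overlap}
\int_\T n_\lambda^2=\sum_{m\in\Gamma}|Q_\lambda\cap(Q_\lambda+m)|\lesssim\Pi+\Pi^2N^{-1}\log^{d+2}(N\Pi).
\end{equation}
Let $w_\lambda$ be the part of $w$ coming from $q1_{Q_\lambda}$.

If $\Pi>N$, then $F\ge\nu$, Proposition \ref{compare}(i) and \eqref{overlap} give
\[
\|w_\lambda\|_2\lessapprox\frac\zeta\nu\Big(\frac N\Pi\Big)^{\alpha_*}\frac\Pi{\sqrt N}\log^{d+2}\Pi\le z\Big(\frac N\Pi\Big)^{\alpha_*-1}\log^{d+2}\Pi .
\]
The sum over all such $\lambda$ is $\lessapprox z$.

There are $O(\log^dN)$ indices with $\Pi\le N$. For them, $F\gtrsim\max(g_\lambda,\nu)$ wherever $n_\lambda\ne0$, so
\[
\|w_\lambda\|_2\lessapprox\Big(h+\sum\nolimits_j\delta_j\lambda_j\Big)\Omega_\lambda,\qquad\Omega_\lambda=\Pi^{1/2}\min(1,g_\lambda/\nu).
\]
We have $g_\lambda\le\lambda_j^{-\alpha_j}(\Pi/\lambda_j)^{-\alpha_*}$ and $\min(1,a)\le a^{1/(2\alpha_*)}$. Hence
\[
\Omega_\lambda\le M_*^{1/2}\lambda_j^{1/2-\alpha_j/(2\alpha_*)}\le1/r_0 .
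\]
If $\lambda_j\le M_j$, the first of these bounds and $\alpha_j<3\alpha_*$ give $\lambda_j\Omega_\lambda\le M_j^{3/2}\le1/r_j$. If $M_j<\lambda_j\le N$, then
\begin{equation}\label{transition}
\lambda_j\Omega_\lambda\le\lambda_j^{3/2-\alpha_j}/\nu\le\max(M_j^{3/2-\alpha_j},N^{3/2-\alpha_j})/\nu=1/r_j .
\end{equation}
So $\|w_\lambda\|_2\lessapprox z$ for each of these indices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(ii)]
Take $C$ so that part (i) holds also with $\varepsilon_0/2$ in place of $\varepsilon_0$. Let $p(A)$ be the integrand, extended by zero to all frames. Fix an integer $k$ and a plane through the origin. For $1\le l\le k$, obtain $A_l$ from $A$ by rotating $a_j$ in this plane through the angle $l\,r_j\log^{-C-1}N$. These maps preserve $dA$, so $k\int p=\int\sum_lp(A_l)\,dA$.

Suppose that $A\in\cD_\gamma$, that the projection of $a_j$ on the plane has length at least $\gamma$, and that some $p(A_l)$ is nonzero. For large $n$, $A$ and all $A_l$ belong to the enlarged parameter set, and the $k$ events defining the $p(A_l)$ are disjoint. By part (i), $\sum_lp(A_l)\le1+k/\log N$. The frames violating one of the first two suppositions have a measure $\eta(\gamma)$ that tends to zero with $\gamma$, by Lemma \ref{count}. Therefore $\limsup_n\int p\le1/k+\eta(\gamma)$. Let $k\to\infty$ and $\gamma\to0$.
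\end{proof}

\section{Examples and discussion}\label{disc}

\paragraph{Values of the exponents}
Table \ref{tab} evaluates \eqref{rates} in four cases. An explicit Diophantine frame is the planar rotation whose slope is the golden ratio, since the product in \eqref{dio} is then a constant multiple of $|m_1^2+m_1m_2-m_2^2|$.

\begin{table}[htbp]
\centering
\caption{Exponents $e$ in the optimal errors $N^{-e+o(1)}$}\label{tab}
\begin{tabular}{c|cc|cc}
\hline
&\multicolumn{2}{c|}{$\tau=0$}&\multicolumn{2}{c}{$\tau=1$}\\
$H$&Hurst&Axes&Hurst&Axes\\
\hline
$(0.5,0.5)$&$1/2$&$3/2,\ 3/2$&$1/4$&$3/4,\ 3/4$\\
$(0.3,0.8)$&$1/2$&$3/2,\ 12/13$&$5/16$&$15/16,\ 15/26$\\
$(0.1,0.2)$&$1/2$&$3/2,\ 13/10$&$5/12$&$13/10,\ 11/10$\\
$(0.6,0.7,0.8)$&$1/2$&$3/2,\ 11/8,\ 33/26$&$5/22$&$15/22,\ 5/8,\ 15/26$\\
\hline
\end{tabular}
\end{table}

\paragraph{The transition at $1/4$}
Its origin is visible in \eqref{transition}. For $H_j>1/4$, the most informative frequencies are near $M_j$, where the ridge meets the level $\nu$. For $H_j<1/4$, they are near $N$. The ridge may lie far below that level there, but these frequencies are so numerous, and so sensitive to the axis, that they dominate.

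\paragraph{Exceptional orientations}
The arithmetic condition cannot be dropped from Theorem \ref{upper}(ii). Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors.

\begin{proposition}\label{exception}
Suppose $\Theta$ has an interior point with $a_1=\mathbf e_1$ and $H_1\le1/2$. Then there are $\theta_n,\theta_n'\in\Theta$, differing from it only in the first axis, such that $\delta_1\asymp N^{-1/2-1/d}$ and $\mathrm{TV}(\PP_{\theta_n},\PP_{\theta_n'})\le1/2$.
\end{proposition}

\begin{proof}
Put $b=(4n\max_D|t_2|)^{-1}$ and $\eta=cN^{-1/2}$. Let $a_1$ and $a_1'$ be the unit vectors along $\mathbf e_1+b\mathbf e_2$ and $\mathbf e_1+(1+\eta)b\mathbf e_2$, so that $\delta_1\asymp\eta/n$. Let $w$ be the triangular wave of period $1/n$ with $w(u)=u$ for $|u|\le1/(4n)$. For $t\in D_n$ and $u=t_1+bt_2$, we have $t_1+(1+\eta)bt_2=u+\eta w(u)$. Hence $a_1'\cdot t=G(a_1\cdot t)$ on $D_n$, where $G$ is a piecewise linear bijection of $\R$ with $G(0)=0$ and slopes $1+O(\eta)$.

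For $F=\sum_lc_l1_{[0,u_l]}$, the form $\sum_{l,m}c_l\bar c_mR_{H_1}(u_l,u_m)$ equals $\int|F|^2$ if $H_1=1/2$. If $H_1<1/2$, it equals
\[
\tfrac12H_1(1-2H_1)\iint|F(u)-F(v)|^2|u-v|^{2H_1-2}\,du\,dv .
\]
Replacing each $u_l$ by $G(u_l)$ replaces $F$ by $F\circ G^{-1}$, and changes either expression by a factor $1+O(\eta)$. This comparison survives multiplication by the other nonnegative kernels and addition of the noise. Lemma \ref{gauss}(ii) gives $\mathrm{TV}=O(\eta\sqrt N)\le1/2$ for small $c$.
\end{proof}

For the planar Brownian sheet without noise, the typical error is thus about $n^{-3}$, while no estimator has a worst-case error of smaller order than $n^{-2}$.

\section{Conclusions}

For almost every orientation of a fractional Brownian sheet, we have determined the optimal exponents for estimating its Hurst parameters and its axes from grid data, with or without noise. Maximum likelihood attains them all simultaneously. Not knowing the axes costs at most a logarithmic factor for the Hurst vector, and every axis is estimated faster than $N^{-1/2}$. The central step is Proposition \ref{compare}, which compares a Diophantine sheet with any nearby sheet at frequencies far beyond the Nyquist limit.

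The results assume point samples, a known origin and a known noise level. They do not give the exact logarithmic factors or a limit distribution, and we make no claim about the cost of maximizing the likelihood.

\begin{thebibliography}{99}
\bibitem{Kamont} A.~Kamont, ``On the fractional anisotropic Wiener field,'' \emph{Probab. Math. Statist.}, vol.~16, pp.~85--98, 1996.
\bibitem{WuDing} L.~Wu and Y.~Ding, ``Wavelet-based estimator for the Hurst parameters of fractional Brownian sheet,'' arXiv:1502.00860, 2015.
\bibitem{Roux} S.~G. Roux, M.~Clausel, B.~Vedel, S.~Jaffard, and P.~Abry, ``Self-similar anisotropic texture analysis: The hyperbolic wavelet transform contribution,'' \emph{IEEE Trans. Image Process.}, vol.~22, pp.~4353--4363, 2013.
\bibitem{Berzin} C.~Berzin, ``Estimation of local anisotropy based on level sets,'' arXiv:1801.03760, 2018.
\bibitem{Ying} Z.~Ying, ``Maximum likelihood estimation of parameters under a spatial sampling scheme,'' \emph{Ann. Statist.}, vol.~21, pp.~1567--1590, 1993.
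\bibitem{Loh} W.-L. Loh, ``Fixed-domain asymptotics for a subclass of Mat\'ern-type Gaussian random fields,'' \emph{Ann. Statist.}, vol.~33, pp.~2344--2394, 2005.
\bibitem{SimasWallin} A.~B. Simas and J.~Wallin, ``Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling,'' arXiv:2610.09105, 2026.
\bibitem{Castruccio} S.~Castruccio, ``Efficient estimation for Gaussian fields under infill asymptotics: A unified theory,'' arXiv:2612.19977, 2026.
\bibitem{Frolov} K.~K. Frolov, ``Upper error bounds for quadrature formulas on function classes,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~231, pp.~818--821, 1976.
\bibitem{Skriganov} M.~M. Skriganov, ``Ergodic theory on $SL(n)$, Diophantine approximations and anomalies in the lattice point problem,'' \emph{Invent. Math.}, vol.~132, pp.~1--72, 1998.
\bibitem{LeCam} L.~Le~Cam, ``Convergence of estimates under dimensionality restrictions,'' \emph{Ann. Statist.}, vol.~1, pp.~38--53, 1973.
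\bibitem{GH} A.~Gloter and M.~Hoffmann, ``Estimation of the Hurst parameter from discrete noisy data,'' \emph{Ann. Statist.}, vol.~35, pp.~1947--1974, 2007.
\end{thebibliography}
\end{document}
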